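# A Short Proof of the Certified Error Bound for Anchor-and-Propagate Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the game $T(S)=1-\prod_{j\in S}(1-p_j)$ with $p_j\in[0,1]$, every Shapley value is determined by one anchor integral and one further integral $B_i$. Wei and Wei estimate $B_i$ either by a Bonferroni truncation or by a corrected exponential formula. Their main theorem certifies the error of whichever estimator has the smaller bound. We give a shorter proof of this theorem, with the same constants and for the whole range $p_j\in[0,1]$.

Both estimators are controlled by one product inequality, which we prove by regrouping a finite sum. For the first estimator it is applied to the factors $1-p_jt$, and for the second to the factors $(1-p_jt)e^{p_jt}$. The proof needs no logarithmic expansion of the product, no splitting of the integral, and no separate treatment of probabilities near $1$. It also replaces the two original lower error bounds for the exponential estimator by a single bound that is at least as sharp as each. As in the original, all bounds refer to exact arithmetic and an exact anchor.

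*Key words:* Shapley value; Cooperative product games; Certified error bounds; Bonferroni inequalities; Weierstrass factor.

*MSC:* 91A12, 26D15, 60E15.

## 1. Known error bounds for Shapley values and the remaining gap

The value of Shapley (1953) pays each player the expected increase in worth caused by that player's arrival, when the players arrive in uniformly random order. Its definition involves exponentially many coalitions, so it is usually approximated, and the approximation needs an error bound.

### 1.1. Sampling, quadrature and anchoring

Permutation sampling (Castro, Gómez, and Tejada 2009) applies to any game and controls the error in probability. Deterministic bounds are available for the Bernoulli game

$$
T(S)=1-\prod_{j\in S}(1-p_j),\qquad S\subseteq\{1,\dots,n\},\quad p_j\in[0,1],
$$

because Owen's (1972) formula gives its Shapley values as

$$
\phi_i=p_i\int_0^1\prod_{j\ne i}(1-p_jt)\,dt. \tag{1.1}
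$$

The product game $1-T$ has Shapley values $-\phi_i$, so error bounds for $T$ also cover product games with factors in $[0,1]$.

Mohammadi et al. (2026) evaluate such integrals by Gauss–Legendre quadrature, with a computable error bound. Wei and Wei (2025) compute only $\phi_1$ exactly and estimate the other values from it in closed form. The guarantee for their scheme is their Theorem 8.1, the *uniform certified error bound*, which is the subject of this paper.

### 1.2. The gap and the scope of this study

**1. The gap.** The only proof of this theorem known to us is the original one, which treats the two estimators by unrelated methods. The Bonferroni estimator is handled by induction. The exponential estimator takes three further arguments:

- an upper bound from exponential inequalities;
- a lower bound from a logarithmic power-sum lemma, which degenerates as some $p_j$ approaches $1$;
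- a second lower bound, which covers that case by cutting the integral at $t=\frac12$.

**2. Scope of our study.** We deduce all three estimates from the Bonferroni inequality that the first estimator already requires. The reason this works is that $(1-x)e^x$, like $1-x$, lies in $[0,1]$ for every $x\in[0,1]$. Apart from elementary calculus, everything used in the proof is proved here.

### Organization of the Paper

Section 2 credits the ingredients. Section 3 derives the anchor identity. Section 4 proves the theorem in Sections 4.2–4.4 and then draws its consequences. Section 5 compares the two proofs and gives two examples. Appendix I derives (1.1).

## 2. Related work: inequalities for finite products

### 2.1. Bonferroni inequalities

Lemma 1 below is the inequality of Bonferroni (1936) for independent events, and it is also Lemma 1 of Wei and Wei. We prove it through an exact remainder. Such remainder identities are standard (see Hoppe and Seneta 1990; Galambos and Simonelli 1996), and we claim no novelty for this one.

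### 2.2. Weierstrass factors and Poisson corrections

The function $(1-x)e^x$ is the first Weierstrass elementary factor. The Taylor coefficients of $1-(1-x)e^x$ are nonnegative and sum to $1$. We borrow the use of this fact from the classical estimate for these factors (Rudin 1987, Lemma 15.8).

The approximation $\prod_j(1-x_j)\approx e^{-\sum x_j}\bigl(1-\frac12\sum x_j^2\bigr)$ is the second-order Poisson approximation to the probability of no success (Barbour and Hall 1984; see also Papadatos 2023).

The closest earlier argument is that of Zacharovas and Hwang (2010, Sections 3.1 and 4). By telescoping, they estimate

$$
\prod_j(1+v_j)e^{-v_j}-1+\tfrac12\sum_jv_j^2
$$

for complex $v_j$. At $v_j=-p_jt$ this is the quantity we bound. Their estimates concern its modulus and carry exponential factors in $\sum|v_j|^2$, so they do not directly give the constants needed here.

### 2.3. Position of this work

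The scheme, the estimators, the anchor identity and the theorem are due to Wei and Wei. Our contribution is the argument of Section 4.3, which applies the Bonferroni inequality to the Weierstrass factors, together with the sharper certificate it produces.

## 3. From the anchor to the other Shapley values

Throughout, $n\ge2$ and $p_1,\dots,p_n\in[0,1]$. For $2\le i\le n$ put

$$
N_i=\{2,\dots,n\}\setminus\{i\},\qquad
P_i(t)=\prod_{j\in N_i}(1-p_jt),\qquad
B_i=\int_0^1tP_i(t)\,dt .
$$

The anchor integral is $A=\int_0^1\prod_{j=2}^n(1-p_jt)\,dt$, so that $\phi_1=p_1A$.

Multiply the identity $1-p_1t=(1-p_it)+(p_i-p_1)t$ by $p_iP_i(t)$ and integrate. By (1.1), this gives the anchor identity

$$
\phi_i=p_iA+p_i(p_i-p_1)B_i . \tag{3.1}
$$

Wei and Wei take $0<p_1\le p_i$ and write $p_iA$ as $c_i\phi_1$, where $c_i=p_i/p_1$. The form (3.1) needs neither assumption.

## 4. Error analysis for the propagated values

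### 4.1. Setting and notation

Fix $i\in\{2,\dots,n\}$ and an integer $k\ge0$. Write

$$
S_i=\sum_{j\in N_i}p_j,\qquad Q_i=\sum_{j\in N_i}p_j^2,\qquad R_i=\sum_{j\in N_i}p_j^3,\qquad U_i=\sum_{j\in N_i}p_j^4 .
$$

Let $e_r(x)$ be the $r$-th elementary symmetric polynomial of a finite family $x$, with $e_0(x)=1$. Without an argument, $e_r$ refers to $(p_j)_{j\in N_i}$. With $G_m(S)=\int_0^1t^me^{-St}\,dt$, the two estimators are

$$
\hat B_i^{(k)}=\sum_{r=0}^k\frac{(-1)^re_r}{r+2},\qquad
\hat B_i=G_1(S_i)-\frac{Q_i}{2}G_3(S_i).
$$

The first is intended for small $S_i$ and the second for large $S_i$, but both bounds below hold for all $S_i\ge0$.

### 4.2. Case 1: small $S_i$ (the product inequality)

**Lemma 1.** *For $x_1,\dots,x_d\in[0,1]$ and $k\ge0$,*

$$
0\le(-1)^{k+1}\Bigl[\prod_j(1-x_j)-\sum_{r=0}^k(-1)^re_r(x)\Bigr]\le e_{k+1}(x)\le\frac{(\sum_jx_j)^{k+1}}{(k+1)!}.
$$

*Proof.* Write $x_D=\prod_{j\in D}x_j$. The bracket equals $\sum_{|D|>k}(-1)^{|D|}x_D$. Each such $D$ consists of the set $C$ of its $k+1$ smallest elements and an arbitrary set of indices above $\max C$. Summing over the latter first, the bracket becomes

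$$
(-1)^{k+1}\sum_{|C|=k+1}x_C\prod_{j>\max C}(1-x_j).
$$

The products over $j>\max C$ lie in $[0,1]$, which gives the first two inequalities. The third holds because each $x_C$ occurs $(k+1)!$ times in the expansion of $(\sum_jx_j)^{k+1}$. $\square$

Take $x_j=p_jt$ for $j\in N_i$, multiply by $t$, and integrate over $[0,1]$. Since $e_r(x)=e_rt^r$,

$$
0\le(-1)^{k+1}\bigl(B_i-\hat B_i^{(k)}\bigr)\le\frac{e_{k+1}}{k+3}\le\frac{S_i^{k+1}}{(k+1)!\,(k+3)} . \tag{4.1}
$$

### 4.3. Case 2: large $S_i$ (the same inequality for rescaled factors)

The case $k=1$ of Lemma 1 gives, for $x_j\in[0,1]$,

$$
1-\sum_jx_j\;\le\;\prod_j(1-x_j)\;\le\;1-\sum_jx_j+\frac12\Bigl(\sum_jx_j\Bigr)^2 . \tag{4.2}
$$

**Lemma 2.** *For all $p_j\in[0,1]$ and $t\in[0,1]$,*

$$
-\frac{R_i}{3}t^3-\frac{U_i}{6}t^4\;\le\;e^{S_it}P_i(t)-1+\frac{Q_i}{2}t^2\;\le\;\frac{Q_i^2}{8}t^4 .
$$

*Proof.* Let

$$
h(x)=1-(1-x)e^x=\sum_{r\ge2}\frac{r-1}{r!}x^r=\frac{x^2}{2}+\frac{x^3}{3}+\cdots .
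$$

The coefficients are nonnegative and sum to $h(1)=1$, so those with $r\ge4$ sum to $\frac16$. Hence

$$
\frac{x^2}{2}\le h(x)\le\frac{x^2}{2}+\frac{x^3}{3}+\frac{x^4}{6}\le1\qquad(0\le x\le1). \tag{4.3}
$$

With $j$ running over $N_i$, we have $e^{S_it}P_i(t)=\prod_j\bigl(1-h(p_jt)\bigr)$. By (4.2) and (4.3),

$$
1-\sum_jh(p_jt)\;\le\;\prod_j\bigl(1-h(p_jt)\bigr)\;\le\;\prod_j\Bigl(1-\frac{p_j^2t^2}{2}\Bigr)\;\le\;1-\frac{Q_i}{2}t^2+\frac{Q_i^2}{8}t^4 .
$$

By (4.3) again, the sum on the left is at most $\frac{Q_i}{2}t^2+\frac{R_i}{3}t^3+\frac{U_i}{6}t^4$. $\square$

Multiplying by $te^{-S_it}$ and integrating over $[0,1]$ gives

$$
-\mu_i\le B_i-\hat B_i\le\frac{Q_i^2}{8}G_5(S_i),\qquad
\mu_i:=\frac{R_i}{3}G_4(S_i)+\frac{U_i}{6}G_5(S_i). \tag{4.4}
$$

### 4.4. Selecting the estimator

In place of $\mu_i$, the statement of Wei and Wei uses

$$
\lambda_i=\min\Bigl\{\frac{2R_i}{3}G_4(S_i)+E(S_i),\ \ \eta_i\,G_4(S_i)\Bigr\},
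$$

where

$$
E(S)=\int_{1/2}^\infty te^{-St}\,dt,\qquad \eta_i=\sum_{j\in N_i}\sum_{r\ge3}\frac{p_j^r}{r}.
$$

Both $E$ and $\eta_i$ take values in $[0,\infty]$. If some $p_j$ with $j\in N_i$ equals $1$, then $\eta_i=\infty$ and only the first entry of the minimum counts, as in their definition.

**Theorem 1 (uniform certified error bound).** *Let $n\ge2$, $p_1,\dots,p_n\in[0,1]$, $2\le i\le n$ and $k\ge0$. Put*

$$
\beta_i^{\mathrm B}=\frac{e_{k+1}}{k+3},\qquad
\beta_i^{\mathrm E}=\max\Bigl\{\lambda_i,\ \frac{Q_i^2}{8}G_5(S_i)\Bigr\},\qquad
\varepsilon_i=\min\{\beta_i^{\mathrm B},\beta_i^{\mathrm E}\}.
$$

*Take $B_i^\star=\hat B_i^{(k)}$ when $\beta_i^{\mathrm B}\le\beta_i^{\mathrm E}$ and $B_i^\star=\hat B_i$ otherwise, and set $\hat\phi_i=p_iA+p_i(p_i-p_1)B_i^\star$. Then*

$$
|B_i^\star-B_i|\le\varepsilon_i,\qquad |\hat\phi_i-\phi_i|\le p_i\,|p_i-p_1|\,\varepsilon_i .
$$

*Moreover $\mu_i\le\lambda_i$, and both conclusions remain true if $\lambda_i$ is replaced in $\beta_i^{\mathrm E}$ by $\mu_i$ or by any larger number.*

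*Proof.* Since $G_5\le G_4$, we have $\mu_i\le\bigl(\frac{R_i}3+\frac{U_i}6\bigr)G_4(S_i)$. Also $U_i\le R_i$, so

$$
\frac{R_i}{3}+\frac{U_i}{6}\le\frac{R_i}{2}\le\frac{2R_i}{3},
\qquad\text{while}\qquad
\frac{R_i}{3}+\frac{U_i}{6}\le\frac{R_i}{3}+\frac{U_i}{4}\le\eta_i .
$$

Thus $\mu_i\le\lambda_i$, and no other property of $\lambda_i$ is used. By (4.1) and (4.4), the two estimators have errors at most $\beta_i^{\mathrm B}$ and $\beta_i^{\mathrm E}$ respectively, so the selected one has error at most $\varepsilon_i$. Finally, (3.1) gives $\hat\phi_i-\phi_i=p_i(p_i-p_1)(B_i^\star-B_i)$. $\square$

Under the convention $0<p_1\le p_i$, the first assertion is exactly Theorem 8.1 of Wei and Wei. Its proof is now complete, and the rest of this section gives consequences.

### 4.5. Explicit and anchor-free bounds

**Corollary 1.** *Let all $p_j\in[0,1]$, let $S_i>0$, and put $m_i=\max_{j\in N_i}p_j$. Then*

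$$
|\hat B_i-B_i|\le\max\Bigl\{\frac{12R_i}{S_i^5},\ \frac{15Q_i^2}{S_i^6}\Bigr\}\le\frac{15m_i^2}{S_i^4}.
$$

*If $S_i\ge4$, then also $|\hat B_i-B_i|/B_i\le30m_i^2/S_i^2$.*

*Proof.* In (4.4) use $\mu_i\le\frac12R_iG_4(S_i)$ and $G_m(S)\le\int_0^\infty t^me^{-St}dt=m!/S^{m+1}$. Then use $R_i\le m_i^2S_i$ and $Q_i\le m_iS_i$.

For the relative bound, concavity gives $(1-t)^p\le1-pt$ for $p\in[0,1]$ and $t\in[0,1)$. Hence

$$
B_i\ge\int_0^1t(1-t)^{S_i}dt=\frac1{(S_i+1)(S_i+2)},
$$

which is at least $1/(2S_i^2)$ when $S_i\ge4$. $\square$

The corresponding relative bound of Wei and Wei is $32m_i^2/S_i^2+2(S_i+1)e^{-S_i/2}$, for $S_i\ge16$. The exponential term also disappears from their bound for the anchor-free approximation (their Proposition 5).

**Corollary 2.** *Let all $p_j\in[0,1]$ and $1\le i\le n$. Let $\sigma_i,Q_{(i)},R_{(i)}$ be the sums of $p_j,p_j^2,p_j^3$ over $j\ne i$, and put*

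$$
m_{(i)}=\max_{j\ne i}p_j,\qquad \tilde\phi_i=p_i\Bigl[G_0(\sigma_i)-\frac{Q_{(i)}}2G_2(\sigma_i)\Bigr].
$$

*Then*

$$
-p_i\frac{R_{(i)}}{2}G_3(\sigma_i)\le\phi_i-\tilde\phi_i\le p_i\frac{Q_{(i)}^2}{8}G_4(\sigma_i).
$$

*In particular, $|\tilde\phi_i-\phi_i|$ is at most $3p_im_{(i)}^2/\sigma_i^3$ if $\sigma_i>0$, and at most $6m_{(i)}^2\phi_i/\sigma_i^2$ if $\sigma_i\ge1$.*

*Proof.* The proof of Lemma 2 applies to any finite family in $[0,1]$. Apply it to $(p_j)_{j\ne i}$, for which its left side is at least $-\frac12R_{(i)}t^3$. Multiply by $p_ie^{-\sigma_it}$ and integrate. The last two claims follow as in Corollary 1, using $\phi_i\ge p_i\int_0^1(1-t)^{\sigma_i}dt=p_i/(\sigma_i+1)$. $\square$

### 4.6. Computational cost and limits

The certificate $\mu_i$ keeps the order of cost of the original scheme. Count each arithmetic operation and each exponential as one step. Expanding

$$
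\prod_{j=2}^n(1-p_jt)=\sum_r(-1)^r\bar e_rt^r
$$

and integrating termwise gives $A$ in $O(n^2)$ steps. For each $i$, the recursion $e_r=\bar e_r-p_ie_{r-1}$ gives $e_1,\dots,e_{k+1}$, and $S_i,Q_i,R_i,U_i$ follow by removing one term from sums over $j\ge2$. The values $G_m(S_i)$ come from $G_m(0)=1/(m+1)$ and, for $S>0$,

$$
G_0(S)=\frac{1-e^{-S}}S,\qquad G_m(S)=\frac{mG_{m-1}(S)-e^{-S}}S\quad(m\ge1).
$$

All estimates and certificates therefore cost $O((k+1)n)$ steps after the anchor. As in the original theorem, rounding errors and any error in the anchor are not covered.

## 5. Comparison with the original proof

### 5.1. The two arguments

| Step | Wei and Wei (their numbering) | This paper |
|---|---|---|
| Error of $\hat B_i^{(k)}$ | Induction on the number of factors (Lemma 1) | One regrouping of a sum |
| Upper bound on $B_i-\hat B_i$ | Two exponential inequalities (Theorem 1(i)) | Right end of the chain in Lemma 2 |
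| Lower bound, all $p_j\in[0,1]$ | Logarithmic tail on $[0,\frac12]$ and a separate estimate on $[\frac12,1]$ (Theorem 1(ii)) | Left end of the same chain |
| Lower bound, $m_i<1$ | Logarithmic power-sum bracket (Lemma 2 and Theorem 1(iii)) | Implied by the preceding row |

The original proof needs two lower bounds because $\ln(1-x)$ is singular at $x=1$. The function $h$ has no singularity there, and its value $h(1)=1$ controls the entire tail of its series. The quantities $E(S_i)$ and $\eta_i$ appear in this paper only in order to recover the original statement.

### 5.2. Worked examples

**One certain device.** Suppose $N_i$ has a single member, with probability $1$. Then $B_i=\frac16$ and $\hat B_i=6/e-2$, so the error is about $0.0406$. The original certificate is $\beta_i^{\mathrm E}\approx0.968$. With $\mu_i$ in place of $\lambda_i$ it becomes $28-76/e\approx0.0412$. This example tests only the exponential certificate, since the Bonferroni estimator is exact here for $k\ge1$.

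**A large network with one certain device.** Suppose $N_i$ has $95$ members with probability $0.2$ and one with probability $1$, a configuration used by Wei and Wei. Then $(S_i,Q_i,R_i,U_i)=(20,\,4.8,\,1.76,\,1.152)$. The original certificate is about $1.0\times10^{-5}$, while (4.4) gives

$$
-4.8\times10^{-6}\le B_i-\hat B_i\le5.4\times10^{-6}.
$$

## Appendix I. A derivation of the integral formula

We use the standard arrival-time form of Owen's (1972) argument. Give the players independent arrival times, uniform on $[0,1]$, so that their order is uniformly random. If $D$ is the set of players arriving before $i$, the marginal contribution of $i$ is

$$
T(D\cup\{i\})-T(D)=p_i\prod_{j\in D}(1-p_j).
$$

Given that $i$ arrives at time $t$, each other player belongs to $D$ independently with probability $t$. The conditional expectation of the contribution is therefore

$$
p_i\prod_{j\ne i}\bigl[t(1-p_j)+1-t\bigr]=p_i\prod_{j\ne i}(1-p_jt).
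$$

Integrating over $t$ gives (1.1). $\square$
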